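# Best-Case Lower Bounds for Complete Expansions of Clauses

Claude

*Autonomous unpublished manuscript*

## Abstract

Idestam-Almquist (1995) proved that every non-tautological clause has a T-complete expansion. This is an equivalent clause, built by or-introduction, that is $\theta$-subsumed by every generalization of the original under T-implication. We determine how small such an expansion can be in the most favourable case.

Call a clause $r$-ambivalent if one of its head atoms and one of its body atoms have a common generalization with $r\geq 2$ distinct variables. We prove that every T-complete expansion of every non-tautological $r$-ambivalent clause has at least $2^{r-1}$ literals, and that for each $r$ some clause attains this bound. It follows that $\theta$-subsumption misses a generalization of every such clause with fewer than $2^{r-1}$ literals. A bound of $2^{r/8-1}$ remains if only definite generalizations with two literals have to be captured. If the clause has $2^{o(r)}$ literals, we prove further that each of its T-complete expansions takes at least $2^{2^{r-o(r)}}$ or-introductions. For some clauses $2^{2^r}$ are enough.

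## 1. Introduction

This paper is about the cost of replacing implication by $\theta$-subsumption when clauses are generalized. A learner that generalizes an example $D$ should consider the clauses that imply $D$, but the standard algorithms (Plotkin, 1970) work with the clauses that $\theta$-subsume $D$. Gottlob (1987) showed that nothing is lost unless $D$ is *ambivalent*, that is, unless some predicate symbol occurs in both its head and its body.

For ambivalent clauses, Idestam-Almquist (1995) proposed to change the example. One repeatedly splits a clause into two by or-introduction of a literal, and takes the least general generalization under $\theta$-subsumption (LGG$\theta$) of the resulting clauses. This is called an expansion. He proved that every non-tautological clause has an expansion that captures all its generalizations under T-implication, a decidable approximation of implication. He observed that the computation is very expensive, related this to the worst-case growth of LGG$\theta$s, and hoped that restrictions on the clauses would make it practical.

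A worst-case lower bound would leave that hope intact, since a restriction might exclude the hard clauses. We therefore prove lower bounds that apply to each clause individually. Their main parameter is the number $r$ of variables in a common generalization of a head atom and a body atom. One can always take $r$ to be the arity of a predicate occurring on both sides, and with function symbols it can be much larger.

Consider the following clause and atom:
$$
\begin{aligned}
D_n &= (\ \mathit{append}([a_1,\ldots,a_n],[\,],[a_1,\ldots,a_n]) \leftarrow \mathit{append}([a_2,\ldots,a_n],[\,],[a_2,\ldots,a_n])\ ),\text{ and}\\
L_n &= \mathit{append}([x_1,\ldots,x_{n-1}\mid x_n],\,y,\,[z_1,\ldots,z_{n-1}\mid z_n]).
\end{aligned}
$$
Both atoms of $D_n$ are instances of $L_n$, which has $r=2n+1$ variables. Our results show that every T-complete expansion of $D_n$ has at least $4^n$ literals, even after redundant literals are removed. For $n=10$, each of them takes more than $2^{2000}$ or-introductions, however the literals are chosen.

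In section 2, we find the exact least size of a T-complete expansion as a function of $r$. In section 3, we bound the number of or-introductions. Section 4 summarizes the results and discusses their limits and related work.

We use the standard terminology of logic programming. Clauses are finite sets of literals, $[r]=\{1,\ldots,r\}$, $\bar J=[r]-J$, and logarithms are to base 2.

## 2. The Size of Complete Expansions

We first recall the framework of Idestam-Almquist (1995). We then translate completeness into a property of finite relations, and count the tuples of relations with that property.

### 2.1 Ambivalence and Completeness

**Definition** We write $C\preceq D$ if $C\theta\subseteq D$ for some substitution $\theta$, and $C\Rightarrow D$ if $\{C\}\models D$. Let $S$ be a finite set of clauses, and let $\sigma$ replace its variables by distinct new constants. A *term set* of $S$ is a finite set $T$ of ground terms containing all terms and subterms of $S\sigma$. For $D\in S$, a clause $C$ *T-implies* $D$, written $C\Rightarrow_T D$, if $D\sigma$ follows from the instances of $C$ obtained by replacing its variables by terms in $T$.

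If $C\preceq D$ then $C\Rightarrow_T D$, and if $C\Rightarrow_T D$ then $C\Rightarrow D$ (Idestam-Almquist, 1995, Proposition 7 and Corollary 6). All our results hold for every term set.

**Definition** An *or-introduction* replaces one clause $D'$ in a set of clauses by $D'\cup\{\lambda\}$ and $D'\cup\{\bar\lambda\}$, where $\lambda$ is any literal. An *expansion* of $D$ by $k$ or-introductions is an LGG$\theta$ of a set obtained from $\{D\}$ in $k$ such steps. An expansion $E$ is *T-complete* if $C\preceq E$ whenever $C\Rightarrow_T D$, and *complete* if $C\preceq E$ whenever $C\Rightarrow D$.

Every expansion of $D$ is logically equivalent to $D$ (Idestam-Almquist, 1995, Theorem 23). Our size bound does not depend on how a clause was built, so we state it for a wider class.

**Definition** A clause $E$ is a *T-complete generalization* of $S$ if $E$ implies every clause in $S$, and $C\preceq E$ for every clause $C$ that T-implies every clause in $S$.

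For $S=\{D\}$ this includes the complete and T-complete expansions of $D$, and the self-saturations of Muggleton and Page (1994). For general $S$ it includes the complete least general generalizations under T-implication (complete LGGTs) of Idestam-Almquist.

**Definition** Let $L$ be an atom with exactly $r$ distinct variables $x_1,\ldots,x_r$. For a tuple of terms $u$, let $L(u)=L\{x_1/u_1,\ldots,x_r/u_r\}$. A clause is *ambivalent in $L$* if it contains literals $\neg L(s)$ and $L(t)$ for some tuples $s$ and $t$. It is *$r$-ambivalent* if it is ambivalent in some such $L$.

From now on $L$ and $r\geq2$ are fixed. Note that the atom $L(u)$ determines $u$.

The following result of Gottlob (1987) is needed only for our upper bounds. Here $C^+$ and $C^-$ are the sets of positive and negative literals of $C$.

**Proposition 1** *If $D$ is non-tautological and $C\Rightarrow D$, then $C^+\preceq D^+$ and $C^-\preceq D^-$.*

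Our lower bounds use only generalizations of a simple form, for which implication and T-implication agree.

**Lemma 2** *Let $D$ be ambivalent in $L$, and let every atom of $C$ have the form $L(z)$ with $z$ a tuple of variables. If $C\Rightarrow D$ then $C\Rightarrow_T D$.*

**Proof:** Let $A$ be the set of entries of the tuples $u$ for which $L(u)$ is an atom of $D\sigma$. Then $\emptyset\neq A\subseteq T$. Let $\rho$ map all ground terms into $A$ and be the identity on $A$.

Let $I$ be a Herbrand interpretation in which $D\sigma$ is false. Define $I'$ by giving each ground atom $L(u)$ the value of $L(\rho(u))$ in $I$, and leaving the other atoms unchanged. Then $D\sigma$ is false in $I'$, so some ground instance $C\theta$ is false in $I'$. Replacing each variable $v$ of $C$ by $\rho(v\theta)\in T$ gives an instance that is false in $I$. □

### 2.2 Tables

**Definition** A *table* is a triple $M=(A,B,H)$, where $A$ is a finite set and $B$ and $H$ are disjoint non-empty subsets of $A^r$. Their members are the *body tuples* and *head tuples* of $M$. A *homomorphism* $M\to M'$ is a map on elements that sends body tuples to body tuples and head tuples to head tuples.

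A non-tautological clause $D$ that is ambivalent in $L$ has a table $\mathrm{tab}(D)$. Its body tuples are the $u$ with $\neg L(u)\in D$, its head tuples are the $u$ with $L(u)\in D$, and its elements are the entries of these tuples. If $D\preceq D'$ for two such clauses, then the substitution gives a homomorphism $\mathrm{tab}(D)\to\mathrm{tab}(D')$.

**Definition** A *completion* of $M=(A,B,H)$ is a table $N=(A,B_N,H_N)$ with $B\subseteq B_N$, $H\subseteq H_N$ and $B_N\cup H_N=A^r$. The table $\Pi(M)$ is the direct product of all completions of $M$. Its elements are the families $z=(z_N)$ with one *component* $z_N\in A$ for each completion $N$. An $r$-tuple of such elements is a body tuple if its $N$-component is in $B_N$ for every $N$, and head tuples are defined likewise. We call $M$ *saturated* if there is a homomorphism $\Pi(M)\to M$.

Both ingredients are standard. Completions are used to test containment of queries with negation (Leclère & Mugnier, 2007), and the direct product is the relational form of Plotkin's LGG$\theta$.

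**Proposition 3** *Let $S$ be a non-empty finite set of non-tautological clauses, all ambivalent in $L$, and let $E$ be a T-complete generalization of $S$. Then $E$ is non-tautological and ambivalent in $L$, and $\mathrm{tab}(E)$ is saturated.*

**Proof:** The clause $E$ is non-tautological because it implies a non-tautological clause. The clause $L(y_1,\ldots,y_r)\leftarrow L(x_1,\ldots,x_r)$ $\theta$-subsumes every clause in $S$, and therefore also $E$. So $E$ is ambivalent in $L$.

Let $M=\mathrm{tab}(E)=(A,B,H)$. Regard the elements of $\Pi(M)$ as variables. Let $C$ consist of $\neg L(u)$ for each body tuple $u$ of $\Pi(M)$, and $L(u)$ for each head tuple $u$.

Suppose an interpretation and a variable assignment falsify $E$. The tuples $u\in A^r$ with $L(u)$ true are then the body tuples of a completion $N$ of $M$. Giving each variable $z$ of $C$ the value of the term $z_N$ falsifies $C$. Hence $C\Rightarrow E$.

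By Lemma 2, $C$ T-implies every clause in $S$, and so $C\theta\subseteq E$ for some $\theta$. This gives a homomorphism $\Pi(M)\to M$, where elements that occur in no tuple are mapped arbitrarily. □

### 2.3 Counting the Tuples of a Saturated Table

We will show that at least half of the subsets of $[r]$ account for one tuple each. The counting lemma below is a variant of order shattering (Anstee, Rónyai, & Sali, 2002). Reading it as a game follows Felszeghy, Ráth and Rónyai (2006).

**Definition** A relation $R\subseteq A^r$ *branches on* $J\subseteq[r]$ if the statement $Q_1u_1\cdots Q_ru_r\,(u\in R)$ is true, where $Q_i$ is "there are at least two" for $i\in J$ and "there is at least one" for $i\notin J$.

**Lemma 4** *A relation $R$ branches on at most $|R|$ sets.*

**Proof:** We use induction on the arity, the case of arity 0 being clear. For $e=1,2$, let $R_e\subseteq A^{r-1}$ consist of the tuples with at least $e$ extensions in $R$. If $r\notin J$, then $R$ branches on $J$ exactly when $R_1$ does. If $r\in J$, then $R$ branches on $J$ exactly when $R_2$ branches on $J-\{r\}$. Finally, $|R_1|+|R_2|\leq|R|$. □

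For a family $\mathcal F$ of subsets of $[r]$, let $\Pr(\mathcal F)=|\mathcal F|/2^r$. The next theorem is the uniform case of a result of Gladkov (2023, Theorem 2.1).

**Theorem 5 (Strong Harris–Kleitman inequality)** *Let $k\geq2$, and let $\mathcal U,\mathcal C_1,\ldots,\mathcal C_k,\mathcal V$ partition the subsets of $[r]$ so that each $\mathcal U\cup\mathcal C_i$ is closed under supersets. Then $\Pr(\mathcal U)\Pr(\mathcal V)\geq\sum_{i<j}\Pr(\mathcal C_i)\Pr(\mathcal C_j)$.*

**Lemma 6** *Let $\mathcal J_1,\ldots,\mathcal J_k$, where $k\geq 2$, be families of subsets of $[r]$ such that no member of one is a subset of a member of another. If $\Pr(\mathcal J_i)\leq1/4$ for every $i$, then $\sum_i\Pr(\mathcal J_i)\leq1/2$.*

**Proof:** Put a set in $\mathcal U$ if it includes members of at least two of the families, in $\mathcal C_i$ if it includes members of $\mathcal J_i$ and of no other, and in $\mathcal V$ otherwise. Theorem 5 applies, and $\mathcal J_i\subseteq\mathcal C_i$. With $w_i=\Pr(\mathcal J_i)$ and $w=\sum_i w_i$, we get
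$$
\frac{(1-w)^2}{4}\ \geq\ \Pr(\mathcal U)\Pr(\mathcal V)\ \geq\ \frac{w^2-\sum_i w_i^2}{2}\ \geq\ \frac{w^2-w/4}{2}.
$$
If $1/2<w\leq1$, the left side is below $1/16$ and the right side is above it. □

The next proof begins by passing to a core and an idempotent operation, as is usual in the algebraic theory of constraint satisfaction (Barto, Krokhin, & Willard, 2017).

**Theorem 7 (Size of saturated tables)** *If $M=(A,B,H)$ is saturated, then $|B|+|H|\geq2^{r-1}$.*

**Proof:** *Normalization.* Choose a smallest $A'\subseteq A$ such that $M$ has a homomorphism to its restriction $M'$ to $A'$. Every homomorphism $M'\to M'$ is then a permutation. Each completion of $M$ restricts to a completion of $M'$, so copying components gives a homomorphism $\Pi(M')\to\Pi(M)$. Hence $M'$ is saturated, and we may replace $M$ by $M'$.

Let $F:\Pi(M)\to M$ be a homomorphism. The map $a\mapsto F(a,\ldots,a)$ is a homomorphism $M\to M$, and thus a permutation. Its inverse is one of its powers, and so also a homomorphism. After composing $F$ with this inverse we have $F(a,\ldots,a)=a$ for every $a\in A$.

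*Two games for each set.* Fix $J\subseteq[r]$. In the *$J$-game* on a relation, the entries $u_1,\ldots,u_r\in A$ are chosen in this order. An opponent chooses those with index in $J$, we choose the others, and we win if $u$ is in the relation. Let $X$ be the set of completions $N$ for which we have a winning strategy in the $J$-game on $B_N$. For $N\notin X$, the opponent has a winning strategy. Since $H_N=A^r-B_N$, this is a winning strategy for us in the $\bar J$-game on $H_N$.

Let $f_J(a,b)$ be the value of $F$ at the element that is $a$ on $X$ and $b$ outside $X$. Then $f_J(a,a)=a$. Applied entry by entry, $f_J$ maps two tuples of $B$ to a tuple of $B$, and two tuples of $H$ to a tuple of $H$. We claim:

a) For each $s\in B$, we can win the $J$-game on $B$ if the opponent must choose $u_i\in f_J(A,s_i)$ at every $i\in J$.

b) For each $t\in H$, we can win the $\bar J$-game on $H$ if the opponent must choose $u_j\in f_J(t_j,A)$ at every $j\in\bar J$.

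For a), we build a body tuple of $\Pi(M)$ whose components outside $X$ are all equal to $s$. In the components in $X$ we follow the winning strategies. When the opponent plays $f_J(a,s_i)$, we pass the move $a$ to all these strategies. On our own turns, their answers together with $s_i$ form an element $z$ of $\Pi(M)$, and we play $F(z)$. The outcome is the image of a body tuple under $F$, so it lies in $B$. For b), use $t$ on $X$ and the winning strategies outside $X$.

*Bad sets.* Call $J$ *bad* if $B$ does not branch on $J$ and $H$ does not branch on $\bar J$. By Lemma 4, at most $|B|+|H|$ sets are not bad. It is therefore enough to show that at most half of all sets are bad.

Let $J$ be bad. By a), every $s\in B$ has an index $i\in J$ for which $f_J(A,s_i)$ is a singleton, necessarily $\{s_i\}$. By b), every $t\in H$ has an index $j\in\bar J$ with $f_J(t_j,A)=\{t_j\}$. For any such $s,i,t,j$ we have $s_i=f_J(t_j,s_i)=t_j$. All these entries are therefore one element $c=c(J)$, and
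$$
f_J(a,c)=f_J(c,a)=c\quad\text{for every }a\in A.
$$
In particular, the opponent may always play $c$ in a) and b). We conclude:

c) Every tuple of $B$ has an entry $c$ in $J$, and every tuple of $H$ has an entry $c$ in $\bar J$.

d) Some tuple of $B$ equals $c$ throughout $J$, and some tuple of $H$ equals $c$ throughout $\bar J$.

Let $\alpha(c)$ be the set of positions at which no tuple of $B$ has $c$, and define $\beta(c)$ in the same way for $H$. The tuple $f_J(s,s')$ has $c$ wherever $s$ or $s'$ does. Combining all tuples of $B$ in this way gives a tuple of $B$ that equals $c$ outside $\alpha(c)$, and similarly for $H$. Thus:

e) If $\alpha(c)=\emptyset$ then $(c,\ldots,c)\in B$, and if $\beta(c)=\emptyset$ then $(c,\ldots,c)\in H$.

*Counting the bad sets.* Let $\mathcal J_c$ be the family of bad sets with $c(J)=c$, and consider only the non-empty families. By d), every $J\in\mathcal J_c$ is disjoint from $\alpha(c)$ and includes $\beta(c)$. Hence these two sets are disjoint, and
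$$
\Pr(\mathcal J_c)\leq2^{-|\alpha(c)|-|\beta(c)|}.
$$
Since $B\cap H=\emptyset$, statement e) shows that $\alpha(c)$ and $\beta(c)$ are not both empty. This finishes the proof if there is at most one family.

Suppose there are several. For each $c$, statement c) applied to a set in another family shows that $(c,\ldots,c)$ is in neither $B$ nor $H$. By e), both $\alpha(c)$ and $\beta(c)$ are non-empty, so $\Pr(\mathcal J_c)\leq1/4$. Moreover, if $J\subseteq J'$ are bad, then by d) some tuple of $B$ equals $c(J')$ throughout $J$, and c) gives $c(J)=c(J')$. Lemma 6 now shows that at most half of all sets are bad. □

### 2.4 The Least Size of a Complete Expansion

**Theorem 8 (Size of T-complete generalizations)** *Let $S$ be a non-empty finite set of non-tautological clauses, all ambivalent in the same atom with $r$ variables. Then every T-complete generalization of $S$ has at least $2^{r-1}$ literals. In particular, so does every T-complete expansion of a non-tautological $r$-ambivalent clause.*

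**Proof:** By Proposition 3 and Theorem 7, its table has at least $2^{r-1}$ tuples. These come from distinct literals. □

We obtain a converse, for short clauses, of Gottlob's result on non-ambivalent clauses.

**Corollary 9 (Incompleteness of $\theta$-subsumption)** *Let $D$ be a non-tautological $r$-ambivalent clause with fewer than $2^{r-1}$ literals. Then some clause T-implies $D$, and hence implies $D$, without $\theta$-subsuming it.*

**Proof:** Otherwise $D$ would be a T-complete generalization of $\{D\}$. □

Neither statement can be improved. Let $p$ be a predicate symbol of arity $r$, and let $0$ and $1$ be constants.

**Proposition 10** *For every $r\geq2$, the non-tautological $r$-ambivalent clause*
$$
G_r=\{\,p(1,0,u),\ \neg p(0,1,u)\ \mid\ u\in\{0,1\}^{r-2}\,\}
$$
*has $2^{r-1}$ literals and is a complete expansion of itself.*

**Proof:** A clause is an expansion of itself by zero or-introductions. Let $C\Rightarrow G_r$. By Proposition 1, every atom of $C$ has the predicate symbol $p$, and every argument is a variable, $0$ or $1$.

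Let $U_0$ be the set of terms that occur first in a body atom of $C$ or second in a head atom. Let $U_1$ be the set of terms that occur second in a body atom or first in a head atom. By Proposition 1, $1\notin U_0$ and $0\notin U_1$. For the same reason, no term occurs both first and second in body atoms, or both first and second in head atoms.

Suppose a term occurs first in both a body atom and a head atom. Then the interpretation on $\{0,1\}$ in which $p(u)$ means $u_1=0$ satisfies $C$ and falsifies $G_r$, a contradiction. The interpretation in which $p(u)$ means $u_2=1$ gives the same contradiction for the second position.

Thus $U_0\cap U_1=\emptyset$. Substituting $1$ for the variables in $U_1$ and $0$ for all other variables maps $C$ into $G_r$. □

### 2.5 Generalizations with Two Literals

The clause $C$ in the proof of Proposition 3 is very large and need not be definite. One might hope that small expansions capture all the simple generalizations. However, an exponential bound remains for generalizations with a single head atom and a single body atom.

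**Theorem 11 (Size needed for two-literal generalizations)** *Let $D$ be a non-tautological $r$-ambivalent clause. Suppose that $E\Rightarrow D$, and that $C\preceq E$ for every definite clause $C$ with two literals such that $C\Rightarrow_T D$. Then $E$ has at least $2^{r/8-1}$ literals.*

**Proof:** As in Proposition 3, $E$ is non-tautological and ambivalent in $L$. Let $\mathrm{tab}(E)=(A,B,H)$ and $n=|B|+|H|$.

Take a variable $z_{a,a'}$ for each pair of elements of $A$. For $s\in B$, $t\in H$ and $b\in A^r$, let
$$
C=(\ L(z_{b_1,t_1},\ldots,z_{b_r,t_r})\leftarrow L(z_{s_1,b_1},\ldots,z_{s_r,b_r})\ ).
$$
Replacing every variable by its first index gives $L(b)\leftarrow L(s)$, and replacing it by its second index gives $L(t)\leftarrow L(b)$. So $C\Rightarrow E$. By Lemma 2, $C\Rightarrow_T D$, and hence $C\preceq E$. Thus for each choice of $s,t,b$ there are $x\in B$, $y\in H$ and $g:A^2\to A$ such that
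$$
x_i=g(s_i,b_i)\quad\text{and}\quad y_i=g(b_i,t_i)\qquad\text{for all }i\in[r].
$$

Choose $s\in B$, $t\in H$ and $c\in A$ to maximize the total number $\mu$ of occurrences of $c$ in $s$ and $t$. Let $J_0$, $J_1$ and $J_2$ be the sets of positions where $c$ occurs in both tuples, only in $s$, and only in $t$. We first show that $2^{|J_e|-1}\leq n$ for $e=0,1,2$. This is trivial if $J_e$ is empty.

Fix $j\in J_1$ and let $d=t_j$. For $K\subseteq J_1-\{j\}$, let $b$ be $d$ on $K$ and $c$ elsewhere. If $g(c,d)=g(c,c)$, this value occurs in $x$ and $y$ at all $\mu$ places where $s$ and $t$ have $c$, and also as $y_j$. That contradicts maximality. Therefore $K=\{i\in J_1\mid x_i\neq x_j\}$, and different sets $K$ give different tuples $x$. The argument for $J_2$ is symmetric.

Fix $j\in J_0$, and let $d\neq c$ be an entry of $s$ or $t$, which exists because $s\neq t$. For $K\subseteq J_0-\{j\}$, again let $b$ be $d$ on $K$ and $c$ elsewhere. If $g(c,d)=g(d,c)=g(c,c)$, this value occurs at the same $\mu$ places and also at the place of $d$, which is impossible. Therefore $K=\{i\in J_0\mid u_i\neq u_j\}$ for $u=x$ or for $u=y$. Again different sets $K$ give different tuples.

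It follows that $\mu=2|J_0|+|J_1|+|J_2|\leq4(\log n+1)$. This proves the theorem if $\mu\geq r/2$.

Otherwise $\mu\leq h$, where $h=\lfloor r/2\rfloor$. For a permutation $\pi$ of $[h]$, choose $b$ with $b_i=t_{h+\pi(i)}$ and $b_{h+\pi(i)}=s_i$ for $i\in[h]$. The resulting pair satisfies $x_i=y_{h+\pi(i)}$ for all $i\in[h]$.

A pair $(x,y)\in B\times H$ that satisfies these equations for some permutation does so for exactly $\prod_a n_a!$ permutations, where $n_a$ counts the occurrences of $a$ among $x_1,\ldots,x_h$. Here $\sum_a n_a=h$ and $2n_a\leq\mu\leq h$. Since the factorial is log-convex, the product is at most $\lfloor h/2\rfloor!\,\lceil h/2\rceil!$. All $h!$ permutations are accounted for, so
$$
n^2\geq|B|\,|H|\geq\binom{h}{\lfloor h/2\rfloor}\geq2^{\lfloor r/4\rfloor},
$$
and again $n\geq2^{r/8-1}$. □

## 3. The Number of Or-introductions

An LGG$\theta$ of a few clauses can be large, so Theorem 8 alone says little about the number of or-introductions. To bound that number, we show that a randomly chosen branch of the or-introduction is likely to be exponentially long. Following a random branch is a familiar method for tree-like resolution (Pudlák & Impagliazzo, 2000). The difficulty here is that the clause at the end of a branch need not have a saturated table, so Theorem 7 does not apply to it.

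### 3.1 Images of Products

**Definition** A *box of dimension $d$* is a product of $r$ sets, of which $d$ have two elements and the others have one.

**Lemma 12** *Let $F$ be a homomorphism from $\Pi(M)$ to any table, and let $B'$ and $H'$ be the images of the sets of body and head tuples of $\Pi(M)$. If neither $B'$ nor $H'$ includes a box of dimension $d$, where $d\geq1$, then $\max(|B'|,|H'|)\geq2^{r-d-1}$.*

**Proof:** Let $A$ be the set of elements of $M$, and let $k=r-d-1$. We may assume $k\geq1$. Suppose that $B'$ and $H'$ both have fewer than $2^k$ tuples.

We first show that for every $J\subseteq[r]$ of size $k$ and every $s\in B'$, there is an element $c=c(J,s)$ such that:

a) $s$ has an entry $c$ in $J$, and

b) for every $t\in H'$ there is a tuple $w$, indexed by $J$, with $\{w\}\times\prod_{j\in\bar J}\{c,t_j\}\subseteq H'$.

Let $X$ be the set of completions $N$ such that $B_N$ projects onto all of $A^J$. Let $\hat s$ be a body tuple of $\Pi(M)$ with image $s$. For $i\in J$, let $V_i$ be the set of values $F(z)$ where $z$ agrees with $\hat s_i$ outside $X$.

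Any choice of one such $z$ for each $i\in J$ extends to a body tuple: use $\hat s$ outside $X$, and the definition of $X$ inside it. So the projection of $B'$ on $J$ includes $\prod_{i\in J}V_i$. Since $|B'|<2^k$, some $V_i$ is a singleton, necessarily $\{s_i\}$. Fix this $i$ and put $c=s_i$, which gives a).

For each $N\notin X$, choose $u_N\in A^J$ with no extension in $B_N$. All its extensions lie in $H_N$. Let $\hat t$ be a head tuple with image $t$, and alter its components outside $X$ as follows. On $J$, use $u_N$. At each $j\in\bar J$, either keep all these components or replace them all by those of $\hat s_i$. Every outcome is a head tuple. Its image at $j$ is $t_j$ or $c$ according to the choice made there, and its image on $J$ does not depend on the choices. This gives b).

By b), some tuple of $H'$ equals $c(J,s)$ throughout $\bar J$. Also, since $H'$ includes no box of dimension $d$, every tuple of $H'$ has fewer than $d$ entries in $\bar J$ that differ from $c(J,s)$.

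If $J$ and $J'$ are equal or differ by exchanging one position, then at least $d$ positions lie outside both. The two facts just stated then force $c(J,s)=c(J',s')$ for all $s,s'\in B'$. Any two sets of size $k$ are connected by exchanges, so $c$ depends on neither $J$ nor $s$.

Any $d$ positions lie outside some set of size $k$. Hence every tuple of $H'$ has fewer than $d$ entries different from $c$, and so more than $k$ entries equal to $c$.

Exchanging the roles of body and head gives an element $c'$ with the symmetric properties. By the counterpart of a), a tuple of $H'$ has an entry $c'$ among any $k$ positions. Choosing positions where it equals $c$, we find $c'=c$.

Since $B'$ and $H'$ are disjoint, we may assume by symmetry that $(c,\ldots,c)\notin H'$. Choose $t\in H'$ with as few entries $c$ as possible, and a set $J$ of $k$ positions where $t$ equals $c$. Take $w$ from b). Its extension by $c$ lies in $H'$, so $w$ has an entry different from $c$. Its extension by the entries of $t$ in $\bar J$ also lies in $H'$, and has fewer entries $c$ than $t$. This is a contradiction. □

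### 3.2 A Doubly Exponential Bound

**Theorem 13 (Number of or-introductions)** *Let $D$ be a non-tautological $r$-ambivalent clause with $m$ literals, and let*
$$
q=m+2r\log(rm)+1\qquad\text{and}\qquad\kappa=2^{\,2^{r-2}/q\;-\;m\;-\;1}.
$$
*If $E$ is a T-complete expansion of $D$ by $k$ or-introductions, then $k+1\geq\kappa$. In particular, if $m=2^{o(r)}$ then $k\geq2^{2^{r-o(r)}}$.*

**Proof:** Let $S$ be the or-introduced set of which $E$ is an LGG$\theta$, so that $|S|\leq k+1$. Let $\mathrm{tab}(D)=(A,B,H)$, and note that $|A|\leq rm$. Let $d$ be the least integer with $2^d\geq q$, and put $\ell=2^{r-d-1}$. Since $2^d<2q$, we have $\ell>2^{r-2}/q$.

Choose a completion $N$ of $\mathrm{tab}(D)$ by placing each tuple outside $B\cup H$ in $B_N$ or $H_N$, independently and with equal probabilities. A box of dimension $d$ is determined by an unordered pair of opposite corners, so there are at most $|A|^{2r}/2$ such boxes in $A^r$. Each is included in one of $B_N$ and $H_N$ with probability at most $2\cdot2^{m-2^d}$. As $|A|^{2r}2^{m-2^d}\leq1/2$, with probability at least $1/2$ neither relation includes a box of dimension $d$. Call $N$ *good* in that case.

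The or-introduced literals may contain arbitrary terms, so fix a map $\rho$ from all terms to $A$ that is the identity on $A$. Treat atoms as propositional letters and define a valuation $v_N$. An atom $L(u)$ is true if and only if $\rho(u)\in B_N$. Any other atom is true if and only if its negation belongs to $D$.

This valuation falsifies $D$. A valuation that falsifies a clause also falsifies one of the two clauses that replace it in an or-introduction. So $v_N$ falsifies some $D_N\in S$. This clause is non-tautological and includes $D$, and $\rho$ is a homomorphism $\mathrm{tab}(D_N)\to N$. Proposition 3 and $E\preceq D_N$ now give homomorphisms
$$
\Pi(\mathrm{tab}(E))\ \to\ \mathrm{tab}(E)\ \to\ \mathrm{tab}(D_N)\ \xrightarrow{\ \rho\ }\ N.
$$

Call a non-tautological clause in $S$ *large* if the tuples of its table have at least $\ell$ distinct images under $\rho$. If $N$ is good, Lemma 12 applied to the composite shows that $D_N$ is large. So $v_N$ falsifies a large clause with probability at least $1/2$.

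For $v_N$ to falsify one given large clause, at least $\ell-m$ of the independent choices must have prescribed outcomes. This has probability at most $2^{m-\ell}$. Consequently $S$ contains at least $2^{\ell-m-1}\geq\kappa$ large clauses. □

Plotkin's algorithm forms one literal for each *selection*, that is, each choice of one literal from every clause, all with the same sign and predicate symbol. Distinct selections give distinct literals, because the substitutions into the given clauses recover the selection.

**Corollary 14 (Output of Plotkin's algorithm)** *Under the assumptions of Theorem 13, Plotkin's algorithm applied to the or-introduced set produces at least $2^{\kappa/2}$ literals before reduction.*

**Proof:** Every clause in $S$ includes $D$, and so has a literal of the form $L(t)$ and one of the form $\neg L(s)$. There are thus at least two selections, which settles the case $\kappa<1$.

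If $\kappa\geq1$ then $\ell>m+1\geq3$. In a large clause, the numbers of body tuples and head tuples then have product at least 2. Hence the numbers of negative and of positive selections have product at least $2^\kappa$, and one of them is at least $2^{\kappa/2}$. □

The top exponent $r-o(r)$ in Theorem 13 is optimal.

**Example** Consider the clause
$$
D=(\ p(1,0,\ldots,0)\leftarrow p(0,0,\ldots,0)\ ),
$$
where $p$ has arity $r$. On every branch, or-introduce the other $2^r-2$ atoms $p(u)$ with $u\in\{0,1\}^r$. This takes $2^{2^r-2}-1$ steps. Each resulting clause consists of all the ground literals that are false in one interpretation on $\{0,1\}$, and that interpretation falsifies $D$.

If $C\Rightarrow D$, then by Proposition 1 the only symbols in $C$ are $p$, $0$, $1$ and variables. Since $C$ is false in each of these interpretations, it $\theta$-subsumes each of the clauses, and therefore their LGG$\theta$. The expansion is thus complete. Together with Theorem 13, this places the least number of or-introductions for a T-complete expansion of $D$ between $2^{\Omega(2^r/(r\log r))}$ and $2^{2^r}$.

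## 4. Concluding Remarks

We have asked how cheaply implication can be reduced to $\theta$-subsumption by expansion. For non-tautological $r$-ambivalent clauses with $r\geq2$, section 2 gives these answers:

1. Every T-complete expansion has at least $2^{r-1}$ literals, and for each $r$ some clause attains the bound.

2. Every such clause with fewer than $2^{r-1}$ literals has a generalization that $\theta$-subsumption misses.

3. Capturing only the definite generalizations with two literals still requires $2^{r/8-1}$ literals.

For such clauses with $2^{o(r)}$ literals, section 3 adds:

1. Every T-complete expansion takes at least $2^{2^{r-o(r)}}$ or-introductions, and for some clauses $2^{2^r}$ are enough.

2. The unreduced output of Plotkin's algorithm on the or-introduced set is at least triply exponential in $r$.

A restriction on the examples can therefore give T-complete expansions of polynomial size only if it keeps $r$ logarithmic in the size of the example. The expansions displayed by Idestam-Almquist (1995) use only unary symbols, so there $r=1$.

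Our results have limits. They concern clauses that capture generalizations by $\theta$-subsumption, and not arbitrary LGGTs: a clause is its own LGGT with respect to its minimal term set. Theorem 13 gives nothing when the clause has $2^{r/2}$ literals or more. We have not determined the best exponent in Theorem 11. We also do not know whether the triply exponential bound of Corollary 14 survives reduction for every short clause.

Earlier negative results concern particular clauses. Muggleton and Page (1994) showed that some clauses have no finite self-saturation. Kietz (1993) showed that a reduced LGG$\theta$ can be exponential in the number of clauses generalized. On the positive side, Nienhuys-Cheng and de Wolf (1996) proved that a finite set of clauses has a computable least generalization under implication if it contains a non-tautological function-free clause.

In database theory, the gap between implication and $\theta$-subsumption appears as the gap between containment and homomorphism for conjunctive queries with negation. Leclère and Mugnier (2007), Mugnier, Simonet and Thomazo (2012) and Oriol (2026) study conditions under which a homomorphism test suffices or fewer completions need to be examined. We know of no earlier lower bound that applies to every ambivalent clause.

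The paper thus makes two main contributions. It finds the exact size below which $r$-ambivalence always makes $\theta$-subsumption incomplete for a non-tautological clause. It also shows that, for every short clause of this kind, restoring completeness by or-introduction takes doubly exponentially many steps.
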